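# A threshold for the complexity of near-optimal robust bilevel problems with perturbed binary lower levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimality robustness is known to preserve the complexity class of a multilevel problem when the lower level remains tractable with an extra constraint and a new objective. We ask when a random perturbation of the costs can replace this assumption. The lower level has $n$ binary variables, and its best solutions can be listed efficiently. Its costs are independent with densities at most $\phi$, its tolerance is $\delta$, and it depends on $d$ bits of a discrete upper-level decision. Let $t=n\phi\delta$ and $\kappa=\min\{n,\sqrt t+d/\log(2+d^2/t)\}$. If $\kappa=O(\log n)$, the near-optimal robust bilevel problem is in $\mathcal{NP}$ for most perturbations. If $\kappa=\omega(\log n)$, this fails for a family with linear objectives and one linear robust constraint, assuming an exponential time hypothesis for Arthur–Merlin proofs. If $\kappa=n^{\Omega(1)}$, the problem with $s$ upper levels can be $\Sigma_{s+1}^P$-hard under randomized reductions, while its canonical version is in $\Sigma_s^P$.

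## 1 Introduction

In a multilevel optimization problem, decision-makers act in turn, and each one accounts for the optimal reactions of those who follow. Near-optimality robustness [1] weakens the assumption that these reactions are exact. The upper-level constraints must then hold for every lower-level solution within a tolerance $\delta$ of the optimum.

Besançon, Anjos and Brotcorne [2] gave conditions under which this protection leaves a problem on its level of the polynomial hierarchy. Their main condition is that the lower level keeps its complexity when a linear constraint is added and its objective is replaced by the violation of an upper-level constraint. They observe that this fails for basic combinatorial problems. Small random perturbations of the costs break ties and often remove worst-case behaviour, so one may hope that the condition is unnecessary for most cost vectors.

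In this paper, we determine how far their conclusion extends in this direction. Suppose that the lower level has $n$ binary variables, has independent random costs of density at most $\phi$, and depends on $d$ bits of the upper-level decision. With logarithms in base 2, the answer is governed by

$$
\kappa=\min\Big\{n,\ \sqrt t+\frac{d}{\log(2+d^2/t)}\Big\},\qquad t=n\phi\delta. \tag{1}
$$

The term $\sqrt t$ accounts for near-ties that occur by chance. The other term accounts for those that the upper level can create after seeing the costs.

We show that, with high probability, all near-optimal sets have size $2^{O(\kappa)}$. The order of the exponent is optimal, and we obtain its leading constant when $d^2/t\to\infty$. For lower levels whose best solutions can be listed efficiently, the condition of [2] can therefore be dropped when $\kappa=O(\log n)$.

Our main lower bound is that it cannot be dropped for any efficiently computable parameters with $\kappa=\omega(\log n)$. This bound assumes the exponential time hypotheses stated in Section 2. Three special cases show the shape of the threshold.

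| Setting | Membership in $\mathcal{NP}$ holds for most costs if | It fails for some family if |
|---|---|---|
| $d=O(\log n)$ | $\phi\delta=O(\log^2 n/n)$ | $\phi\delta=\omega(\log^2 n/n)$ |
| $\phi\delta=1/n$ | $d=O(\log n\log\log n)$ | $d=\omega(\log n\log\log n)$ |
| $d=n$ | $\phi\delta\le 2^{-\Omega(n/\log n)}$ | $\phi\delta\ge 2^{-o(n/\log n)}$ |

Section 2 sets up the model and reviews related work. Section 3 bounds the size of the near-optimal sets. Section 4 establishes the threshold for bilevel problems, and Section 5 treats several upper levels. Section 6 concludes.

## 2 Background on near-optimality robustness and perturbed problems

We write $[n]=\{1,\dots,n\}$. The upper level chooses $x$ in a finite set $\mathcal X$ of bit strings. The lower level then solves

$$
\mathcal L(x):\qquad \min\{f(x,y): y\in\mathcal Y(x)\},\qquad f(x,y)=h(x,y)+c^\top y,
$$

where $\emptyset\ne\mathcal Y(x)\subseteq\{0,1\}^n$. For $\delta>0$, the near-optimal set $\mathcal Z(x;\delta)$ consists of the $y\in\mathcal Y(x)$ whose value is at most the optimum plus $\delta$. The near-optimal robust bilevel problem is

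$$
\text{(NORBiP)}\qquad \min_{x\in\mathcal X,\,v}\ F(x,v)\quad\text{s.t.}\quad v\text{ is optimal for }\mathcal L(x),\quad G(x,z)\le0\ \ \forall z\in\mathcal Z(x;\delta).
$$

The canonical problem only requires $G(x,v)\le 0$. The decision problem asks for a feasible pair with $F(x,v)\le\Gamma$. We assume that $F$, $G$, $h$ and membership in $\mathcal X$ and $\mathcal Y(x)$ can be evaluated in polynomial time.

We use the perturbation model of Beier and Vöcking [3]. The instance is fixed first. The costs $c_i$ are then drawn independently, each from its own density bounded by $\phi$, and both levels see them. An instance has *parameters* $(t,d)$ if $n\phi\delta\le t$ and the pair $(\mathcal Y(x),h(x,\cdot))$ takes at most $2^d$ values as $x$ varies. We define $\kappa$ from $n,t,d$ as in (1). In complexity statements, the costs are rounded down to multiples of a specified number $2^{-b}\le\delta/n$.

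A *family* is a set of instances in which the encoding length, the length of $x$, and $b$ are polynomial in $n$. Its parameters are a positive rational $t(n)$ and a polynomially bounded integer $d(n)\ge0$. Both are assumed computable in time polynomial in $n$.

**Definition 1.** A family is *rankable* if the $N$ best solutions of $\mathcal L(x)$, or all solutions if there are fewer, can be computed in time polynomial in $N$ and the input length.

**Example 1.** Suppose that $h(x,\cdot)$ is linear and that every linear function can be minimized over $\mathcal Y(x)$ in polynomial time. Variables can be fixed by large costs, so Lawler's procedure [4] ranks the solutions. This covers matchings, matroids and totally unimodular binary programs. Shortest simple paths with nonnegative lengths are also rankable [5].

**Definition 2.** A family is *typically in* a class $\mathcal C$ if some language in $\mathcal C$ has the following property. For every instance, with probability at least $9/10$ over $c$, the language agrees with the decision problem for all bounds $\Gamma$. A family is *typically verifiable* if, in the same sense, a polynomial-time algorithm decides the feasibility of all pairs $(x,v)$.

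The bilevel lower bounds use two hypotheses on 3-CNF formulas with $m$ clauses.

- **rETH:** no bounded-error randomized algorithm decides satisfiability in time $2^{o(m)}$. By sparsification [6], this follows from the usual randomized exponential time hypothesis.
- **AM-ETH:** no bounded-error Arthur–Merlin protocol proves unsatisfiability in time $2^{o(m)}$. In such a protocol, public random bits are followed by a certificate that is checked deterministically. This is the stronger hypothesis.

We now review related work. The worst-case study of multilevel problems goes back to Jeroslow [7]. Recent classifications include [8, 9, 10], and hardness against near-optimal followers in Stackelberg games is shown in [11]. The membership results of [2] for a polynomial lower level use the class $\mathcal P^*[\mathcal H]$. It contains the problems that remain polynomial with one more linear constraint and any objective from $\mathcal H$, where $\mathcal H$ must contain the negated upper-level constraints. All of these are worst-case results.

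For a single perturbed problem, the isolation lemma of [3], which extends that of [12], shows that a second near-optimal solution exists with probability at most $2t$. A union bound then handles (NORBiP) when $t\le 2^{-d}/20$. Röglin and Teng [13] bound the gap to later solutions in the ranking, and Friedlander [14] studies smoothed stability radii.

Near-optimal points of the full cube are counted in the analysis of branch-and-bound [15, 16]. The expression in Lemma 2 below appears for $p=1$ in [16]. First moments would only give the exponent $d+O(\sqrt t)$ here. To reach $\kappa$, we need all moments, for arbitrary feasible sets and with the correct exponential dependence on the order.

Two further ideas are borrowed. Lemma 1 adapts Pajor's proof of the Sauer–Shelah lemma [17]; see [18] for an extension to larger alphabets. The construction of Section 4 hides a hard set system inside one that is easy for linear optimization. This is done for matroids in [19], and the delta-matroids of [20] similarly allow arbitrary sets between full layers of the cube.

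## 3 Size of the near-optimal sets of a perturbed lower level

In this section, we bound all near-optimal sets of an instance at once. No computational assumption is needed.

Fix an integer $p\ge1$. A *pattern* consists of a set $S\subseteq[n]$ and a matrix over $\{0,1,*\}$ with $p$ rows, columns indexed by $S$, and exactly one $*$ in each column. Row $j$ describes a subcube $C_j\subseteq\{0,1\}^S$ whose free coordinates are the starred ones.

Sets $Z_1,\dots,Z_p\subseteq\{0,1\}^n$ *realize* the pattern if each $C_j$ is contained in the projection of $Z_j$ onto $S$. In particular, the pattern with $S=\emptyset$ is realized exactly when all $Z_j$ are nonempty.

**Lemma 1.** *The sets $Z_1,\dots,Z_p$ realize at least $\prod_j|Z_j|$ patterns.*

*Proof.* We use induction on $n$, the case $n=0$ being immediate. For $a\in\{0,1\}$, let $Z_j^a=\{u\in\{0,1\}^{n-1}:(u,a)\in Z_j\}$. For a pattern $\pi$ on $[n-1]$, let $A(\pi)$ be the set of $a\in\{0,1\}^p$ such that $Z_1^{a_1},\dots,Z_p^{a_p}$ realize $\pi$. By induction,

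$$
\prod_j|Z_j|=\sum_{a\in\{0,1\}^p}\prod_j|Z_j^{a_j}|\le\sum_\pi|A(\pi)|.
$$

Membership in $A(\pi)$ is a separate condition on each $a_j$. A nonempty $A(\pi)$ is therefore a face of the $p$-cube. It is connected, so it has at least $|A(\pi)|-1$ edges.

Each edge is described by a column with exactly one $*$. Appending this column to $\pi$ in position $n$ gives a pattern realized by $Z_1,\dots,Z_p$. These sets also realize $\pi$ itself. We obtain at least $|A(\pi)|$ realized patterns, and different $\pi$ give different patterns. ∎

**Lemma 2.** *For every fixed $x$ and every integer $p\ge1$,*

$$
\big(\mathbb E\,|\mathcal Z(x;\delta)|^p\big)^{1/p}\le\exp\big(2\sqrt{2^p\,t}\big).
$$

*Proof.* Write $Z(c)=\mathcal Z(x;\delta)$ and $h=h(x,\cdot)$. Fix a pattern. Let $S_j$ be the set of columns starred in row $j$, and let $k_j=|S_j|$. The sets $S_j$ partition $S$.

Condition on the costs outside $S$. Let $K\subseteq\mathbb R^S$ be the set of values of the other costs for which $p$ copies of $Z(c)$ realize the pattern. It is closed, being a finite union of polyhedra.

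Take $c,c'\in K$, completed by the fixed costs, and a row $j$. Choose $u,u'\in C_j$ as follows: for $i\in S_j$, set $(u_i,u_i')=(1,0)$ if $c_i\ge c_i'$, and $(0,1)$ otherwise. There are $y\in Z(c)$ and $y'\in Z(c')$ that project to $u$ and $u'$. They satisfy

$$
h(y)+c^\top y\le h(y')+c^\top y'+\delta,\qquad h(y')+c'^\top y'\le h(y)+c'^\top y+\delta.
$$

The vectors $c,c'$ agree outside $S$, and $y,y'$ agree on $S\setminus S_j$. Adding the two inequalities therefore gives

$$
\sum_{i\in S_j}|c_i-c_i'|=(c-c')^\top(y-y')\le2\delta.
$$

Thus $K$ is compact, and $\frac12(K-K)$ lies in a product of $\ell_1$-balls of radius $\delta$ and dimensions $k_1,\dots,k_p$. The Brunn–Minkowski inequality for compact sets gives

$$
\operatorname{vol}K\le\operatorname{vol}\tfrac12(K-K)\le\prod_j\frac{(2\delta)^{k_j}}{k_j!}.
$$

The pattern is therefore realized with probability at most $\prod_j(2\phi\delta)^{k_j}/k_j!$.

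At most $\prod_j\binom n{k_j}2^{(p-1)k_j}$ patterns have given values $k_1,\dots,k_p$. Lemma 1 now yields

$$
\mathbb E|Z(c)|^p\le\Big(\sum_{k\ge0}\binom nk\frac{(2^p\phi\delta)^k}{k!}\Big)^p\le\Big(\sum_{k\ge0}\frac{(2^pt)^k}{(k!)^2}\Big)^p.
$$

Finally, $\sum_k a^{2k}/(k!)^2\le(\sum_k a^k/k!)^2=e^{2a}$ for $a\ge0$. ∎

**Theorem 1.** *For every instance with parameters $(t,d)$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$
\max_{x\in\mathcal X}\log|\mathcal Z(x;\delta)|\le18\kappa+\log(1/\varepsilon).
$$

*The constant $18$ can be replaced by $1+o(1)$ as $d^2/t\to\infty$. For rounded costs, the inequality holds with $26$ in place of $18$.*

*Proof.* The left-hand side never exceeds $n$. Apply Markov's inequality to the $p$-th moment and take a union bound over the at most $2^d$ lower-level problems. Since $2\log e<3$, with probability at least $1-\varepsilon$,

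$$
\max_x\log|\mathcal Z(x;\delta)|\le\frac dp+3\sqrt{2^pt}+\log(1/\varepsilon). \tag{2}
$$

Let $\rho=d^2/t$, $u=2+\rho$ and $p=\lceil\frac12\log u\rceil$. Then $d/p\le2d/\log u$ and $2^p\le2\sqrt u$. From $1\le\log u\le3u^{1/4}$ we get

$$
u^{1/4}\le\frac{3\sqrt u}{\log u}\le3\sqrt2+\frac{3\sqrt\rho}{\log u}.
$$

Hence $3\sqrt{2^pt}\le18\sqrt t+13d/\log u$, which proves the first claim.

If $\rho\to\infty$, take $p=\lfloor\log\rho-4\log\log\rho\rfloor$ instead. Then $d/p=(1+o(1))\,d/\log(2+\rho)$ and $3\sqrt{2^pt}\le3d/\log^2\rho$.

Rounding changes the cost difference of two solutions by at most $\delta$. Each near-optimal set for the rounded costs thus lies in the set $\mathcal Z(x;2\delta)$ for the exact costs. This replaces $t$ by $2t$ in (2), and $18\sqrt2<26$. ∎

## 4 Complexity of perturbed near-optimal robust bilevel problems

We begin with the positive side of the threshold. It requires neither membership in $\mathcal P^*[\mathcal H]$ nor any structure of $G$.

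**Theorem 2.** *A rankable family with $\kappa=O(\log n)$ is typically verifiable and typically in $\mathcal{NP}$.*

*Proof.* By Theorem 1, there is a polynomial $N=N(n)$ such that, with probability at least $9/10$, every near-optimal set has at most $N$ elements. A pair $(x,v)$ is tested as follows:

1. Check that $x\in\mathcal X$ and $v\in\mathcal Y(x)$.
2. List the $N+1$ best solutions of $\mathcal L(x)$, and check that $v$ has the optimal value.
3. Reject if the list contains $N+1$ near-optimal solutions.
4. Check that $G(x,z)\le0$ for each near-optimal $z$ in the list.

All steps take polynomial time. If Step 3 does not reject, the list contains $\mathcal Z(x;\delta)$ and the answer is correct. On the event above, Step 3 never rejects. For the decision problem, we guess $(x,v)$, run the test and compare $F(x,v)$ with $\Gamma$. ∎

For the converse, we construct a lower level whose near-optimal set encodes a graph on $\Omega(\kappa)$ vertices despite the noise. Call an even integer $k$ with $4\le k\le n$ *admissible* if

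$$
\text{(A)}\quad 80k^2\le t\qquad\text{or}\qquad\text{(B)}\quad k\big(8+\log(2+k^2/t)\big)\le d.
$$

Condition (A) holds if $k\le\sqrt t/9$. Condition (B) holds if

$$
k\le\frac d{8+\log(2+d^2/t)}, \tag{3}
$$

because then $k\le d$. The denominator in (3) is at most $9\log(2+d^2/t)$. Consequently, every even $k$ with $4\le k\le\kappa/18$ is admissible.

Let $k$ be admissible, let $r=k/2$, and let $H$ be a graph on $[k]$. Define

$$
\mathcal W=\{w\subseteq[k]:|w|\in\{r,r+2\}\}\ \cup\ \{w\subseteq[k]:|w|=r+1,\ w\text{ independent in }H\}.
$$

Partition $[n]$ into blocks $B_1,\dots,B_k$ of size at least $\lfloor n/k\rfloor$. For $y\in\{0,1\}^n$, let $w(y)$ be the set of indices of the blocks in which $y$ has a one. The feasible set $\mathcal Y$ consists of the $y$ with at most one nonzero entry per block and $w(y)\in\mathcal W$. It does not depend on $x$.

**Lemma 3.** *Every linear function can be minimized over $\mathcal Y$ in polynomial time.*

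*Proof.* Let $\gamma_j$ be the least coefficient in block $j$. It suffices to minimize $\gamma(w)=\sum_{j\in w}\gamma_j$ over $\mathcal W$. Sort the values as $\gamma_{(1)}\le\dots\le\gamma_{(k)}$, and let $P_\ell$ contain the first $\ell$ indices in this order. A set of size $r+1$ other than $P_{r+1}$ costs at least

$$
\gamma(P_r)+\gamma_{(r+2)}\ge\tfrac12\big(\gamma(P_r)+\gamma(P_{r+2})\big).
$$

The minimum is therefore attained at $P_r$, at $P_{r+2}$, or at $P_{r+1}$ if that set is independent. ∎

Let the $c_i$ be uniform on $[0,1]$, so that $\phi=1$, and let $\delta=t/n$. The upper level adds a price $q_j(x)$ to the cost of every variable in $B_j$. Put

$$
\mu_j=\min_{i\in B_j}c_i,\qquad\gamma_j=\mu_j+q_j(x).
$$

Call $w\in\mathcal W$ *near-optimal* if $\gamma(w)\le\min_{\mathcal W}\gamma+\delta$. This holds exactly when $w=w(z)$ for some $z\in\mathcal Z(x;\delta)$.

With or without rounding, $\mathbb E\mu_j\le1/(|B_j|+1)\le k/n$. By Markov's inequality, the event

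$$
\mathcal E:\qquad\sum_j\mu_j\le20k^2/n=20\,\delta k^2/t
$$

has probability at least $19/20$.

Under (A), the block minima are negligible compared with $\delta$. Under (B), prices are used to cancel them. An upper level seeking robustness would rather avoid the resulting near-ties, so its objective has to force it to create them. The next lemma does this with a linear objective chosen before the costs are drawn.

**Lemma 4.** *For admissible $k$, there are a set $\mathcal X$ with $|\mathcal X|\le2^d$, affine prices $q_j$, a linear objective $F$ and a number $\Lambda>0$, all independent of $c$, and a bound $\Gamma=\Gamma(c)$, such that the following hold on $\mathcal E$.*

*(a) There are $x^*\in\mathcal X$ and an optimal response $v^*$ with $F(x^*,v^*)\le\Gamma$. At $x^*$, all sets of size $r$ are near-optimal, and no set of size $r+2$ is.*

*(b) If $x\in\mathcal X$ has an optimal response $v$ with $F(x,v)\le\Gamma$, then all members of $\mathcal W$ of size $r+1$ are near-optimal at $x$.*

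*(c) $F>\Gamma-\Lambda$ on $\mathcal X\times\mathcal Y$.*

*For rational $t$ and $c$, descriptions of these objects, including $(x^*,v^*)$, can be computed in polynomial time.*

*Proof.* Suppose first that (A) holds. Take $\mathcal X=\{0\}$, $q_j=2\delta/3$, $F=\Gamma=0$ and $\Lambda=1$. The optimal value is at least $2r\delta/3$, and $\sum_j\mu_j\le\delta/4$ on $\mathcal E$. A member of $\mathcal W$ of size at most $r+1$ thus exceeds the optimum by at most $2\delta/3+\delta/4<\delta$. A set of size $r+2$ costs at least $4\delta/3$ more than its subsets of size $r$. This proves (a)–(c).

Suppose now that (B) holds. Set $\eta=\delta/(4k)$ and $R=\lfloor80k^3/t\rfloor+2k$, and take

$$
\mathcal X=\Big\{x\in\mathbb Z_{\ge0}^k:\sum_jx_j\le R\Big\},\qquad q_j(x)=\frac\delta2+\eta-\eta x_j.
$$

Then

$$
|\mathcal X|=\binom{R+k}k\le\big(e(3+80k^2/t)\big)^k\le\big(256(2+k^2/t)\big)^k\le2^d.
$$

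Define

$$
\Phi(x)=\gamma_k+\sum_{j>r}\gamma_j-\sum_{j\le r}\gamma_j.
$$

The difference $\Phi(x)-\Phi(0)$ is linear in $x$, independent of $c$, and at least $-2\eta R$. Also $\Phi(0)>-k$, because $0\le\mu_j\le1$. Let

$$
\Lambda=k+2\eta R+\delta,\qquad F(x,v)=\Phi(x)-\Phi(0)+\Lambda\sum_{j>r}\sum_{i\in B_j}v_i,\qquad\Gamma=\delta-\Phi(0).
$$

We have $\Phi(x)>\delta-\Lambda$ on $\mathcal X$, which gives (c). Since every member of $\mathcal W$ has at least $r$ elements, it also gives

$$
F(x,v)\le\Gamma\iff w(v)=[r]\ \text{ and }\ \Phi(x)\le\delta. \tag{4}
$$

For (a), take $x_j^*=\lceil\mu_j/\eta\rceil+1$ for $j\le r$, and $x_j^*=\lceil\mu_j/\eta\rceil$ for $j>r$. On $\mathcal E$, these integers sum to at most $80k^3/t+2k$, so $x^*\in\mathcal X$. At $x^*$,

$$
\gamma_j\in(\delta/2-\eta,\ \delta/2]\ \text{ for }j\le r,\qquad\gamma_j\in(\delta/2,\ \delta/2+\eta]\ \text{ for }j>r.
$$

All these costs are positive, so $[r]$ is optimal. Every set of size $r$ costs at most $\gamma([r])+k\eta$ and is near-optimal. Every set of size $r+2$ costs more than $\gamma([r])+\delta$. Moreover, $\Phi(x^*)\le\delta/2+(k+1)\eta\le\delta$. Let $v^*$ select a cheapest variable in each of $B_1,\dots,B_r$. Then (4) gives (a).

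For (b), equivalence (4) shows that $[r]$ minimizes $\gamma$ over $\mathcal W$ and that $\Phi(x)\le\delta$. All sets of size $r$ are feasible, so $\gamma_i\le\gamma_j$ whenever $i\le r<j$. Let $\theta=\min_{j>r}\gamma_j$. For every $w$ of size $r+1$,

$$
\begin{aligned}
\gamma(w)-\gamma([r])&=\theta+\sum_{j\in w\setminus[r]}(\gamma_j-\theta)+\sum_{j\in[r]\setminus w}(\theta-\gamma_j)\\
&\le\gamma_k+\sum_{j>r}(\gamma_j-\theta)+\sum_{j\le r}(\theta-\gamma_j)=\Phi(x)\le\delta.
\end{aligned}
$$

The last equality uses $k=2r$. ∎

The construction shows, without any complexity assumption, that Theorem 1 is tight.

**Corollary 1.** *As $\kappa\to\infty$, there are instances with parameters $(t,d)$ for which $\max_x\log|\mathcal Z(x;\delta)|=\Omega(\kappa)$ with probability at least $19/20$. If also $d^2/t\to\infty$, the lower bound is $(1-o(1))\kappa$.*

*Proof.* Lemma 4(a) gives $|\mathcal Z(x^*;\delta)|\ge\binom k{k/2}\ge2^k/(k+1)$. For the first claim, take the largest even $k\le\kappa/18$. For the second, take the largest even $k\le n$ satisfying (3). In that regime $\sqrt t=o(d/\log(2+d^2/t))$, so $k=(1-o(1))\kappa$. ∎

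**Theorem 3.** *Let $t(n)$ and $d(n)$ be parameters as in Section 2 with $\kappa=\omega(\log n)$. There is a rankable family with these parameters that is*

1. *not typically verifiable, unless rETH fails;*
2. *not typically in $\mathcal{NP}$, unless AM-ETH fails.*

*In this family, the lower level minimizes a linear function over a fixed set that admits polynomial-time linear optimization. The upper level sets prices, has a linear objective, and protects a single linear constraint.*

*Proof.* Take the instances of Lemma 4 with the robust constraint $\sum_iz_i\le r$. They are rankable by Lemma 3 and Example 1.

Let $\psi$ be a 3-CNF formula with $m$ clauses, each with three literal occurrences. Build $H$ with one vertex per occurrence. Join two occurrences if they lie in the same clause or are complementary, and add $m+2$ isolated vertices. Then $k=4m+2$ and $r+1=2m+2$. An independent set of size $r+1$ consists of the added vertices and one occurrence per clause, with no complementary pair. Such a set exists exactly when $\psi$ is satisfiable.

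Choose the least $n$ for which $k$ is admissible. For any fixed $\alpha>0$ and all large $k$, the integer $n'=\lceil2^{\alpha k}\rceil$ satisfies $\kappa(n')\ge18k$, so $n\le n'$. Thus $n=2^{o(m)}$. In time $2^{o(m)}$ we can find $n$, build the instance, sample the rounded costs, and compute $\Gamma$ and $(x^*,v^*)$.

On $\mathcal E$, there are two cases.

- If $\psi$ is unsatisfiable, $\mathcal W$ has no member of size $r+1$. By Lemma 4(a), the pair $(x^*,v^*)$ is feasible and meets the bound $\Gamma$.
- If $\psi$ is satisfiable, consider any $x$ with an optimal response $v$ such that $F(x,v)\le\Gamma$. By Lemma 4(b), some $z\in\mathcal Z(x;\delta)$ has $\sum_iz_i=r+1$. Hence no feasible pair meets the bound, and in particular $(x^*,v^*)$ is infeasible.

A feasibility test as in Definition 2, applied to $(x^*,v^*)$, would therefore decide satisfiability in time $2^{o(m)}$. Its error probability would be at most $1/10+1/20$. This proves the first claim.

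If the family is typically in $\mathcal{NP}$, Arthur samples $c$ and Merlin supplies a certificate for the bound $\Gamma(c)$. This is a protocol for unsatisfiability with the same time and error bounds, which proves the second claim. ∎

When $\sqrt t$ alone exceeds the threshold, a routing problem already exhibits the lower bound.

**Example 2.** Let $t=\omega(\log^2n)$ and $d=0$. The standard reduction maps $\psi$ to a digraph with vertex set $V$ and $k=O(m)$ arcs. The digraph has a Hamiltonian path between two given terminals exactly when $\psi$ is satisfiable. Choose the least $n\ge k$ with $20k^2\le t(n)$, so that $n=2^{o(m)}$.

Replace arc $j$ by parallel arcs indexed by $B_j$, with uniform random lengths $c_i$, and let $\delta=t/n$. The lower level chooses a shortest simple path between the terminals. On $\mathcal E$, every simple path between the terminals has a copy of length at most $\delta$, and this copy is near-optimal. The robust constraint $\sum_iz_i\le|V|-2$ therefore holds exactly when $\psi$ is unsatisfiable. Both hardness conclusions of Theorem 3 follow for this lower level.

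## 5 Complexity of perturbed near-optimal robust multilevel problems

We now consider the problem $\mathrm{GNORMP}_s$ of [2]. Here $s$ upper levels $\mathcal U_1,\dots,\mathcal U_s$ all protect their constraints against deviations of the bottom level. Level $\mathcal U_i$ chooses a bit string $x_{(i)}\in\mathcal X_i$ and has objective $F_i$. We write $x=(x_{(1)},\dots,x_{(s)})$ and keep the other assumptions of Section 2.

Ties are resolved optimistically. Let $\mathcal S_{s+1}$ be the set of pairs $(x,v)$ with $v$ optimal for $\mathcal L(x)$. For $i=s,\dots,1$, define two sets:

- $\mathcal F_i$ contains the pairs in $\mathcal S_{i+1}$ for which the constraints of $\mathcal U_i$ hold at $(x,z)$ for all $z\in\mathcal Z(x;\delta)$.
- $\mathcal S_i$ contains the pairs in $\mathcal F_i$ that minimize $F_i$ among those with the same $x_{(1)},\dots,x_{(i-1)}$.

The decision problem asks for a pair in $\mathcal F_1$ with $F_1\le\Gamma$. For $s=1$, this is (NORBiP).

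**Theorem 4.** *Fix $s\ge1$.*

1. *For a rankable family, the canonical problem is in $\Sigma_s^P$. If $\kappa=O(\log n)$, then $\mathrm{GNORMP}_s$ is typically in $\Sigma_s^P$.*
2. *Let $t(n)$ and $d(n)$ be parameters as in Section 2 with $\kappa=n^{\Omega(1)}$. There is a rankable family with these parameters whose perturbed instances are $\Sigma_{s+1}^P$-hard under bounded-error randomized polynomial-time reductions. It is not typically in $\Sigma_s^P$ unless the polynomial hierarchy collapses.*

*Proof.* For the first claim, replace each robustness condition by the polynomial-time test of Theorem 2. With probability at least $9/10$, this changes none of the sets above.

In the modified problem, membership in $\mathcal F_s$ is in $\mathcal P$. Suppose that membership in $\mathcal F_i$ is in $\Pi_{s-i}^P$. A member of $\mathcal F_i$ lies in $\mathcal S_i$ when every better pair with the same earlier decisions lies outside $\mathcal F_i$. Membership in $\mathcal S_i$, and hence in $\mathcal F_{i-1}$, is then in $\Pi_{s-i+1}^P$. Thus membership in $\mathcal F_1$ is in $\Pi_{s-1}^P$, and the decision problem is in $\Sigma_s^P$. The same argument applies to the canonical problem for every $c$.

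For the second claim, consider a sentence

$$
Q_1u_1\cdots Q_su_s\ \exists u\ \ \psi(u_1,\dots,u_s,u)
$$

with alternating quantifier blocks, $Q_s=\forall$, and $\psi$ in 3-CNF. If $Q_1=\exists$, deciding its truth is $\Sigma_{s+1}^P$-complete. If $Q_1=\forall$, the same holds for its falsity [21].

Build $H$ and $n$ from $\psi$ as in Theorem 3. Now $n$ is polynomial in the number of clauses. Apply Lemma 4, and denote its price decision by $\xi$. Let $\beta_j=1$ if vertex $j$ is an occurrence of a literal made false by $u_1,\dots,u_s$, and $\beta_j=0$ otherwise.

Level $\mathcal U_i$ chooses $u_i$. In addition, $\mathcal U_1$ chooses $\xi$ and $\mathcal U_s$ chooses $\tau\in\{0,1\}$. The bottom level depends only on $\xi$, so the parameters remain $(t,d)$. The robust constraints are

$$
\mathcal U_1:\ \ \sum_iz_i\le r+1,\qquad\qquad\mathcal U_s:\ \ \sum_j(1-\beta_j)\sum_{i\in B_j}z_i\le r+2\tau.
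$$

Let $\sigma_i=\tau$ if $Q_i=\forall$, and $\sigma_i=1-\tau$ otherwise. The objectives are $F_1=F(\xi,v)+\Lambda\sigma_1$ and $F_i=\sigma_i$ for $i\ge2$.

Assume $\mathcal E$. By Lemma 4(c), $F_1\le\Gamma$ holds exactly when $\sigma_1=0$ and $F(\xi,v)\le\Gamma$. Call $\xi$ *calibrated* if all members of $\mathcal W$ of size $r+1$ are near-optimal and no set of size $r+2$ is. Every pair in $\mathcal F_1$ that meets the bound has a calibrated $\xi$, by Lemma 4(b) and the constraint of $\mathcal U_1$. Conversely, parts (a) and (b) of the lemma provide a calibrated $\xi^*$ with an optimal response $v^*$ such that $F(\xi^*,v^*)\le\Gamma$.

Fix a calibrated $\xi$. The first robust constraint then holds, and $\tau=1$ always satisfies the second. The value $\tau=0$ satisfies the second exactly when every independent set of size $r+1$ contains a vertex with $\beta_j=1$. This means that $\psi(u_1,\dots,u_s,\cdot)$ is unsatisfiable. For $s=1$, the bound can therefore be met exactly when the sentence is false.

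For $s\ge2$, the universal levels minimize $\tau$ and the existential levels maximize it. By backward induction, in the members of $\mathcal S_2$ with given $(\xi,u_1)$, the value $\tau$ is the truth value of $Q_2u_2\cdots\exists u\,\psi$. Such members exist for every optimal $v$, since the objectives and constraints of $\mathcal U_2,\dots,\mathcal U_s$ do not involve $v$. Hence the bound can be met exactly when the sentence is true (if $Q_1=\exists$) or false (if $Q_1=\forall$).

The reduction samples $c$ and errs with probability at most $1/20$. Suppose that the family is typically in $\Sigma_s^P$. Taking a majority over independent samples and fixing the random bits gives $\Sigma_{s+1}^P\subseteq\Sigma_s^P/\mathrm{poly}$. In particular, $\Pi_s^P\subseteq\Sigma_s^P/\mathrm{poly}$, which collapses the hierarchy by Yap's theorem [22]. ∎

For example, take $s=1$ and $d=n$. The bilevel problem remains $\Sigma_2^P$-hard when the noise is uniform on $[0,1]$ and the tolerance is as small as $2^{-\lceil n^{0.99}\rceil}$. For each fixed upper-level decision, the near-optimal set is then a single point with overwhelming probability.

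## 6 Conclusion

For rankable binary lower levels, perturbing the costs makes the assumption $\mathcal P^*[\mathcal H]$ of [2] unnecessary when $\kappa=O(\log n)$. Under the stated exponential time hypotheses, this range cannot be extended to $\kappa=\omega(\log n)$ for bilevel problems. When $\kappa=n^{\Omega(1)}$, near-optimality robustness can cost a full level of the polynomial hierarchy despite the perturbation.

The lower bounds concern specific families, so particular lower levels may allow larger tolerances. We leave open the threshold for totally unimodular lower levels with linear robust constraints. For $s\ge2$, the range between logarithmic and polynomial $\kappa$ also remains open.

## References

1. M. Besançon, M. F. Anjos, L. Brotcorne. Near-optimal robust bilevel optimization. arXiv:1908.04040.
2. M. Besançon, M. F. Anjos, L. Brotcorne. Complexity of near-optimal robust versions of multilevel optimization problems. *Optim. Lett.* 15 (2021), 2597–2610. arXiv:2011.00824.
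3. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35 (2006), 855–881.
4. E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.* 18 (1972).
5. J. Y. Yen. Finding the K shortest loopless paths in a network. *Management Sci.* 17 (1971).
6. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63 (2001).
7. R. G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.* 32 (1985), 146–164.
8. N. Sugishita, M. Carvalho. Decision problems in multilevel linear programming. arXiv:2605.04929.
9. N. Sugishita, M. Carvalho. On the computational complexity of bilevel integer linear programming. arXiv:2607.15369.
10. C. Grüne, J. B. Orlin, L. Wulf. Linear objective problems: a complexity framework for bilevel optimization. arXiv:2611.11375.
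11. J. Gan, M. Han, J. Wu, H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990.
12. K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987).
13. H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. FOCS 2009.
14. M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.
15. S. S. Dey, Y. Dubey, M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.
16. S. Borst, D. Dadush, S. Huiberts, S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.
17. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
18. S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.* 152 (2003).
19. I. Doron-Arad, A. Kulik, H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. arXiv:2307.07773.
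20. D. Funk, D. Mayhew, S. D. Noble. How many delta-matroids are there? arXiv:1609.08244.
21. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3 (1976), 1–22.
22. C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoret. Comput. Sci.* 26 (1983).
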